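# Which Tikhonov functionals are Bayesian? A characterization in spaces of continuous functions and in renormed Banach spaces

Claude

*Autonomous unpublished manuscript*

We determine the stabilizing functionals for which variational regularization is maximum a-posteriori (MAP) estimation in the small-ball sense, with one prior serving all continuous nonnegative misfits. The results hold in infinite-dimensional spaces of continuous functions on a compact metric space with the maximum norm. They also hold in every infinite-dimensional separable Banach space after one arbitrarily small change of the norm. In these spaces a proper lower semi-continuous functional that is bounded below has such a prior, with strong MAP estimators always existing, if and only if its sublevel sets are compact. No convexity and no quantitative form of compactness is needed. We also describe all Onsager–Machlup functionals on these spaces. The characterization fails for every infinite-dimensional uniformly convex space and for $L^1$ with its usual norm.

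## 1 Introduction

Variational regularization is often justified by Bayes' formula. The fitting functional is read as a negative log-likelihood and the stabilizing functional as a negative log-prior. In function spaces the second half of this reading needs proof, because there is no Lebesgue measure with respect to which the prior could have a density.

Our starting point is Flemming's framework [8]. There an ill-posed equation $F(x)=y$ with data $z$ is solved by minimizing

$$T_\alpha^z(x)=S(F(x),z)+\alpha\Omega(x),\qquad x\in D(F).\tag{1.1}$$

The fitting functional $S$ may be non-metric, and $\Omega$ only has to be lower semi-continuous with pre-compact sublevel sets. In [8, Section 3.1] the functional (1.1) is motivated as MAP estimation, by postulating a prior with density proportional to $\exp(-\alpha\Omega)$ with respect to an unspecified measure. We ask for which $\Omega$ there is a prior whose posterior modes really are the minimizers of (1.1).

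A definition of modes that needs no reference measure was given in [5], and a weaker one in [2, 9]. Both compare the probabilities of small balls. The published results known to us start from a particular prior and compute the associated functional, its Onsager–Machlup functional. This has been done for Gaussian priors [5, 11], for Besov and other product priors [1, 3], and for angular central Gaussian measures [12]. Little is known in the opposite direction. The natural discretizations of a total variation prior do not have the desired limit [13], and the remedy in [16] adds a quadratic term to the functional. For uniform priors, which model hard constraints, the notion of mode had to be changed [4].

We solve the opposite problem in two classes of spaces. The first consists of the infinite-dimensional spaces of continuous functions on a compact metric space, with values in a finite-dimensional space and with the maximum norm. The second consists of all infinite-dimensional separable Banach spaces, each with a suitable norm within a factor $1\pm\varepsilon$ of the given one. This norm does not depend on $\Omega$. In both classes we prove the following.

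- A nonzero function $p\ge0$ is the limit of normalized small-ball probabilities of some measure if and only if $p$ is of Baire class one and $\{p>0\}$ is $\sigma$-compact (Theorem 2.7).
- Let $\Omega$ be proper, lower semi-continuous and bounded below. There is a prior for which strong MAP estimators exist and coincide with the Tikhonov minimizers, for all continuous nonnegative misfits, if and only if $\Omega$ has compact sublevel sets (Theorem 2.8).

For the norm topology, the last condition is exactly what [8, Assumption 2.1] requires of $\Omega$. In these spaces, then, the deterministic axioms for a stabilizing functional already characterize the Bayesian ones. The change of norm cannot be omitted in general. For example, the $BV$ norm has no prior on $L^1((0,1)^d)$ with the usual norm, but it has one for norms arbitrarily close to it.

Two known phenomena lie behind these results. Onsager–Machlup functionals can change under a Lipschitz equivalent change of metric [2, Remark 3.5], and differentiation of measures by balls can fail badly in infinite dimensions (see, e.g., [14]). The new ingredient is a family of measures whose ball probabilities are almost constant on a given compact set, are not much larger anywhere else, and become negligible below a prescribed radius.

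Section 2 derives the characterization from the existence of such measures. Section 3 constructs them in the two classes of spaces, identifies norms for which the theory fails, and returns to (1.1). Section 4 lists limitations and open questions.

## 2 A general theory of priors for stabilizing functionals

We first fix the notions of mode and prior and state one assumption on the norm. Then we construct priors. The main theorems are in the last subsection.

### 2.1 Setting and assumptions

Throughout, $X$ is an infinite-dimensional separable real Banach space and $B_r(x)$ is the open ball of radius $r$ around $x$. All measures are Borel measures. The functional $\Omega:X\to(-\infty,\infty]$ is proper, lower semi-continuous and bounded below. We write $D(\Omega):=\{\Omega<\infty\}$ and $M_\Omega(c):=\{\Omega\le c\}$. Until Subsection 3.4 the parameter $\alpha$ is absorbed into $\Omega$.

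A point $x$ in the support of a probability measure $\mu$ is a *weak mode* if

$$\limsup_{r\to0}\frac{\mu(B_r(x'))}{\mu(B_r(x))}\le1\qquad\text{for all }x'\in X.$$

It is a *strong mode* if $\mu(B_r(x))/\sup_{x'\in X}\mu(B_r(x'))\to1$ as $r\to0$.

A *misfit* is a continuous function $\Phi:X\to[0,\infty]$ that is finite at some point of $D(\Omega)$. It stands for $S(F(\cdot),z)$. The posterior $\mu^\Phi$ is the normalization of $e^{-\Phi}\mu$, and it is defined if this measure is not zero. Its modes are the MAP estimators.

**Definition 2.1.** A probability measure $\mu$ is a *weak prior for* $\Omega$ if, for every misfit $\Phi$, the posterior is defined and its weak modes are exactly the minimizers of $\Phi+\Omega$. It is a *strong prior for* $\Omega$ if, for every misfit $\Phi$, the posterior is defined, has a strong mode, and its strong modes are exactly the minimizers of $\Phi+\Omega$.

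**Definition 2.2.** A function $p:X\to[0,\infty)$, $p\not\equiv0$, is a *small-ball density* of $\mu$ if there is a positive function $m$ with

$$\lim_{r\to0}\frac{\mu(B_r(x))}{m(r)}=p(x)\qquad\text{for all }x\in X.$$

In the terminology of [2], this says that $-\ln p$ is an Onsager–Machlup functional of $\mu$ with property $M$. The first implication in the next proposition is essentially known [2, 11].

**Proposition 2.3.** *If $e^{-\Omega}$ is a small-ball density of $\mu$, then $\mu$ is a weak prior for $\Omega$. Conversely, every weak or strong prior for $\Omega$ has the small-ball density $e^{-\Omega}$.*

*Proof.* If $e^{-\Omega}$ is a small-ball density, continuity of $e^{-\Phi}$ gives

$$\frac1{m(r)}\int_{B_r(x)}e^{-\Phi}\,\mathrm d\mu\to e^{-\Phi(x)-\Omega(x)}\qquad\text{for all }x\in X.\tag{2.1}$$

The limit is positive somewhere. So the posterior is defined, and its weak modes are the maximizers of the limit.

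For the converse let $x_*\in D(\Omega)$ and $x\ne x_*$, and let $b\le\Omega(x)$ be real. On a metric space one can insert a continuous function between an upper semi-continuous function and a larger lower semi-continuous one [15]. Hence there is a bounded continuous $\psi\le\Omega$ with $\psi(x_*)=\Omega(x_*)$ and $\psi(x)=b$. For $\Phi:=\sup\psi-\psi$ the point $x_*$ minimizes $\Phi+\Omega$. Since strong modes are weak modes, $x_*$ is a weak mode of $\mu^\Phi$ in either case. Thus

$$\limsup_{r\to0}\frac{\mu(B_r(x))}{\mu(B_r(x_*))}\le e^{\Omega(x_*)-b}.$$

Let $b\uparrow\Omega(x)$. If $x\in D(\Omega)$, also exchange $x$ and $x_*$. It follows that the quotient tends to $e^{\Omega(x_*)-\Omega(x)}$. □

The geometry of $X$ enters only through the following assumption.

**Assumption 2.4.** For every nonempty compact $K\subseteq X$ and every $\eta\in(0,1)$ there are constants $\kappa\in(0,1]$ and $C>0$ and a continuous nondecreasing function $\theta:[0,\infty)\to[0,C]$, positive exactly on $(1,\infty)$, with the following property. For every $\tau>0$ there is a measure $\nu$ with $\nu(X)\le C$ such that, for $0<r\le1+\kappa$,

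$$\nu(B_r(x))\le(1+\eta)\theta(r)+\tau\qquad\text{for all }x\in X,\tag{2.2}$$

$$\nu(B_r(x))\ge(1-\eta)\theta(r)-\tau\qquad\text{for all }x\in K.\tag{2.3}$$

For radii slightly above one, $\nu$ behaves on $K$ like a translation invariant measure. Smaller balls have almost no mass. It is essential that $\kappa$, $C$ and $\theta$ do not depend on $\tau$.

### 2.2 Construction of priors

We first show that the error $\tau$ can be made to decay with $r$ as fast as we like.

**Lemma 2.5.** *Let Assumption 2.4 hold, let $K,\eta,\kappa,C,\theta$ be as there, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. Then there is a measure of mass at most $C$ that satisfies (2.2) and (2.3) with $\omega(r)$ in place of $\tau$.*

*Proof.* Choose $\varepsilon\in(0,1)$ such that $\theta(r)-\theta(r-\varepsilon)\le\omega(1)/2$ for all $r\ge1$. Let $\nu$ be the measure belonging to $\tau:=\omega(\varepsilon/4)/2$.

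By Riesz' lemma there are unit vectors $u_1,u_2,\dots$ with mutual distances at least one. Let $J_1,J_2,\dots$ be independent, with $J_i$ uniformly distributed on $\{1,\dots,N_i\}$ and $N_i\ge C/\omega(2^{-i-2}\varepsilon)$. Let $\zeta$ be the law of

$$\varepsilon\sum_{i\ge1}2^{-i}u_{J_i},$$

a vector of norm at most $\varepsilon$. Suppose $2^{-i-2}\varepsilon<r\le2^{-i-1}\varepsilon$. If all indices except $J_i$ are fixed, at most one value of $J_i$ puts this vector into a given open ball of radius $r$. Hence

$$\zeta(B_r(x))\le\omega(r)/C\qquad\text{for all }x\in X,\ r\le\varepsilon/4.\tag{2.4}$$

We claim that the convolution $\nu*\zeta$ has the required properties. The upper bound follows from (2.4) if $r\le\varepsilon/4$ and from (2.2) otherwise. The lower bound is trivial for $r\le1$. For $1<r\le1+\kappa$ and $x\in K$ we have

$$(\nu*\zeta)(B_r(x))\ge\nu(B_{r-\varepsilon}(x))\ge(1-\eta)\theta(r-\varepsilon)-\tau\ge(1-\eta)\theta(r)-\omega(r).\qquad\square$$

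Next we superpose dilated copies of these measures, each with its own weight function. Put $J(r):=\{j\in\mathbb N:2^{-j}<r\}$.

**Proposition 2.6.** *Let Assumption 2.4 hold. For $j\in\mathbb N$ let $K_j\subseteq X$ be nonempty and compact, and let $g_j:X\to[0,j]$ be Lipschitz continuous with constant $j$. Then there are a finite measure $\mu$, a positive function $m$, and a function $\beta$ with $\beta(r)\to0$ as $r\to0$, such that*

$$\inf_{j\in J(r)}\chi_{K_j}(x)g_j(x)-\beta(r)\le\frac{\mu(B_r(x))}{m(r)}\le\sup_{j\in J(r)}g_j(x)+\beta(r)\tag{2.5}$$

*for all $x\in X$ and $r\in(0,1]$. Here $\chi_{K_j}$ is one on $K_j$ and zero elsewhere.*

*Proof.* Apply Assumption 2.4 to the compact set $\{tx:x\in K_j,\ 0\le t\le2^j\}$ with $\eta=2^{-j}$. This gives $\kappa_j$, $C_j$ and $\theta_j$.

Subdivide each interval $[2^{-j},2^{1-j}]$ into finitely many pieces whose endpoints have ratio less than $1+\kappa_j$. List all division points as $1=\rho_0>\rho_1>\dots$. For $k\ge1$ define $j=j(k)$ by $2^{-j}\le\rho_k<2^{1-j}$, and put $R_k:=(1+\kappa_j)\rho_k$. Then

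$$\rho_{k-1}<R_k\le4\cdot2^{-j}.$$

In the rest of the proof, $j$ means $j(k)$ whenever an index $k$ is present.

Set $m_k(r):=a_k\theta_j(r/\rho_k)$, where $a_1:=1$ and the numbers $a_k>0$ are chosen successively so that

$$j\,a_kC_j\le2^{-k}\min\{1,m_{k-1}(R_k)\}\qquad(k\ge2).\tag{2.6}$$

This is possible because $R_k>\rho_{k-1}$. The function $m:=\sum_km_k$ is finite, positive and nondecreasing on $(0,\infty)$. Note that $m_k(r)>0$ implies $j\in J(r)$.

Only now do we choose the measures. Apply Lemma 2.5 to the data of stage $j$ with $\omega(s):=2^{-k}\rho_ks\,m(\rho_ks)/(ja_k)$. Push the resulting measure forward under $x\mapsto\rho_kx$ and multiply it by $a_k$. We obtain a measure $\nu_k$ of mass at most $a_kC_j$ such that, for $r\le R_k$,

$$\pm\bigl(\nu_k(B_r(x))-m_k(r)\bigr)\le2^{-j}m_k(r)+2^{-k}r\,m(r)/j.\tag{2.7}$$

With the sign $+$ this holds for all $x\in X$. With the sign $-$ it holds for $x\in K_j$, because $1/\rho_k\le2^j$. Define

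$$\mu:=\sum_kg_{j(k)}\nu_k .$$

This measure is finite by (2.6).

Fix $x\in X$ and $r\le1$, and consider

$$\Delta_k:=\int_{B_r(x)}g_j\,\mathrm d\nu_k-g_j(x)m_k(r).$$

If $r>R_k$, then $k\ge2$ and both terms lie in $[0,ja_kC_j]$. So (2.6) gives $|\Delta_k|\le2^{-k}m(r)$.

If $r\le R_k$, then on $B_r(x)$ the function $g_j$ takes values in $[0,j]$ and differs from $g_j(x)$ by at most $jr\le4j2^{-j}$. So (2.7) gives

$$\pm\Delta_k\le5j2^{-j}m_k(r)+2^{-k}r\,m(r),$$

where the sign $-$ again requires $x\in K_j$.

Now sum over $k$ and divide by $m(r)$. For the lower bound, discard the nonnegative integrals with $x\notin K_j$. The numbers $m_k(r)/m(r)$ sum to one and vanish unless $j\in J(r)$. Hence (2.5) holds with

$$\beta(r):=r+5\sup_{j\in J(r)}j2^{-j}+\sum_{k:\,R_k<r}2^{-k},$$

which tends to zero as $r\to0$. □

### 2.3 Characterization theorems

Recall that a function is of *Baire class one* if it is the pointwise limit of a sequence of continuous functions.

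**Theorem 2.7** (small-ball densities). *Let Assumption 2.4 hold. A function $p:X\to[0,\infty)$, $p\not\equiv0$, is a small-ball density of some probability measure if and only if $p$ is of Baire class one and $\{p>0\}$ is $\sigma$-compact. The necessity of these conditions does not require Assumption 2.4.*

*Proof.* Let $p$ be a small-ball density of $\mu$ and let $p(x_*)>0$. Then $\mu(B_r(x_*))>0$ for all $r>0$. The functions

$$H_r(x):=\int_0^r\mu(B_s(x))\,\mathrm ds=\int_X(r-\|y-x\|)_+\,\mu(\mathrm dy)$$

are continuous, and $H_r(x)/H_r(x_*)\to p(x)/p(x_*)$ as $r\to0$. So $p$ is of Baire class one. In particular, $\{p>0\}$ is a countable union of closed sets.

The set $\{p>0\}$ is covered by the sets

$$A_N:=\{x:\mu(B_r(x))\ge\mu(B_r(x_*))/N\text{ for all }r\le1/N\},\qquad N\in\mathbb N.$$

For $r\le1/N$, the $r$-balls around a $2r$-separated subset of $A_N$ are disjoint and their masses have a positive lower bound. Such a subset is therefore finite. So $A_N$ has compact closure, and $\{p>0\}$ is $\sigma$-compact.

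Conversely, let $p=\lim p_i$ with continuous $p_i\ge0$. Write $\{p>0\}$ as an increasing union of nonempty compact sets $K_i$. The functions

$$p_{i,L}(x):=\min\Bigl\{L,\ \inf_{x'\in X}\bigl(p_i(x')+L\|x-x'\|\bigr)\Bigr\}$$

have values in $[0,L]$ and Lipschitz constant $L$, and they increase to $p_i$ as $L\to\infty$. By Dini's theorem there are integers $L_1<L_2<\dots$ with $p_{i,L_i}\ge p_i-1/i$ on $K_i$.

Put $g_j:=p_{i,L_i}$ for $L_i\le j<L_{i+1}$ and $g_j:=0$ for $j<L_1$. Then $g_j\to p$ and $\chi_{K_j}g_j\to p$ at every point of $X$. By (2.5), the measure from Proposition 2.6 is nonzero, and after normalization it has the small-ball density $p$. □

**Theorem 2.8** (MAP estimation). *Let Assumption 2.4 hold, and let $\Omega$ be proper, lower semi-continuous and bounded below.*

*(i) $\Omega$ has a weak prior if and only if $D(\Omega)$ is $\sigma$-compact.*

*(ii) $\Omega$ has a strong prior if and only if all sets $M_\Omega(c)$ are compact.*

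*In case (ii) the prior can be chosen with the following further property. If $\Phi$ is a misfit, $r_i\to0$, and $\mu^\Phi(B_{r_i}(x_i))/\sup_x\mu^\Phi(B_{r_i}(x))\to1$, then a subsequence of $(x_i)$ converges to a minimizer of $\Phi+\Omega$.*

*Proof.* We may assume $\Omega\ge0$. Then $p:=e^{-\Omega}$ is upper semi-continuous with values in $[0,1]$. The functions

$$g_j(x):=\sup_{x'\in X}\bigl(p(x')-j\|x-x'\|\bigr)$$

have values in $[0,1]$ and Lipschitz constant $j$, and they decrease to $p$. So $p$ is of Baire class one, and (i) follows from Proposition 2.3 and Theorem 2.7.

Suppose that the sublevel sets are compact. Apply Proposition 2.6 with these $g_j$ and with $K_j:=M_\Omega(\inf\Omega+j)$, and normalize $\mu$ and $m$ by the same factor. Then $p$ is a small-ball density of $\mu$. Fix a misfit $\Phi$ and put

$$P_r(x):=\frac1{m(r)}\int_{B_r(x)}e^{-\Phi}\,\mathrm d\mu,\qquad P(x):=e^{-\Phi(x)-\Omega(x)}.$$

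By (2.1), $P_r\to P$ pointwise. We claim:

$$\text{if }r_i\to0\text{ and }P_{r_i}(x_i)\to b>0,\text{ then a subsequence of }(x_i)\text{ tends to some }x\text{ with }P(x)\ge b.\tag{2.8}$$

To see this, let $j_i:=\min J(r_i)$, so that $j_i\to\infty$. By (2.5),

$$P_{r_i}(x_i)\le\bigl(g_{j_i}(x_i)+\beta(r_i)\bigr)\sup_{B_{r_i}(x_i)}e^{-\Phi}.\tag{2.9}$$

In particular, $\liminf g_{j_i}(x_i)\ge b$. Choose $x_i'$ with

$$p(x_i')-j_i\|x_i-x_i'\|\ge g_{j_i}(x_i)-1/i.$$

For large $i$ we have $p(x_i')\ge b/2$ and $\|x_i-x_i'\|\le1/j_i$. By compactness, $x_i'$ and $x_i$ converge along a subsequence to a common limit $x$. Along it, $\limsup g_{j_i}(x_i)\le\limsup p(x_i')\le p(x)$. Now (2.9) and continuity of $e^{-\Phi}$ prove (2.8).

The functions $P_r$ are uniformly bounded for small $r$. So pointwise convergence and (2.8) show that $P$ attains its positive maximum and that $\sup P_r\to\max P$. Hence $x$ is a strong mode of $\mu^\Phi$ if and only if $P(x)=\max P$. The further property is (2.8) with $b=\max P$.

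Finally, suppose that some $M_\Omega(c)$ is not compact. Being closed, it contains points $x_1,x_2,\dots$ with mutual distances at least $3\delta>0$. Choose $\delta_i\in(0,\delta]$ such that $\Omega>\Omega(x_i)-1/i$ on $B_{\delta_i}(x_i)$. Then

$$\Phi(x):=c+1-\sum_i\Bigl(\Omega(x_i)+1-\frac1i\Bigr)\Bigl(1-\frac{\|x-x_i\|}{\delta_i}\Bigr)_+$$

is a misfit. It satisfies $\Phi+\Omega>c$ everywhere and $(\Phi+\Omega)(x_i)=c+1/i$. So $\Phi+\Omega$ has no minimizer, and $\Omega$ has no strong prior. □

**Remark 2.9.** The prior is far from unique. Let $\mu$ be the strong prior just constructed and let $\pi$ be any probability measure. As in (2.4), choose $\zeta$ supported near zero with $\sup_x\zeta(B_r(x))\le r\,m(r)$ for small $r$. For $t\in(0,1)$ and small $r$, the measure $t\mu+(1-t)\,\pi*\zeta$ satisfies (2.5) with $tm$ in place of $m$ and another $\beta$. So it is again a strong prior for $\Omega$. The strong priors for a fixed $\Omega$ are therefore weakly dense among all probability measures.

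## 3 Examples

We verify Assumption 2.4 in the two classes of spaces named in the introduction. The third subsection shows that it fails for many classical norms, and the fourth applies the results to (1.1).

### 3.1 Spaces of continuous functions

Let $T$ be a compact metric space, and let $T_0\subseteq T$ be a closed, possibly empty set such that $T':=T\setminus T_0$ is infinite. Let $(E,|\cdot|)$ be a normed space of finite dimension $d\ge1$. Consider

$$X:=\{x\in C(T,E):x=0\text{ on }T_0\},\qquad\|x\|:=\max_{t\in T}|x(t)|.\tag{3.1}$$

This covers $C(T)$, the sequence space $c_0$, and the space of continuous paths in $\mathbb R^d$ that start at zero.

**Theorem 3.1** (maximum norm). *The space (3.1) satisfies Assumption 2.4.*

*Proof.* Let $K$ and $\eta$ be given, and put $R:=\max_{x\in K}\|x\|$. Normalize Lebesgue measure on $E$ so that the unit ball has volume one.

*Step 1: nodes.* Since $K$ is equicontinuous, we can partition $T'$ into finitely many sets $U_l$ on each of which every $x\in K$ has oscillation at most $1/8$. As nodes $t_1,\dots,t_n$ we take all points of the finite sets $U_l$ and $N$ distinct points from each infinite $U_l$. For $v\in E^n$ and infinite $U_l$, let $\bar v_l$ be the mean of those $v_i$ with $t_i\in U_l$. Put

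$$W:=\{w\in E^n:|w_i|\le1-\delta\text{ for all }i,\ \ |\bar w_l|\le\tfrac14\text{ for all infinite }U_l\}.$$

By the weak law of large numbers for the uniform distribution on the unit ball, we can choose first $N$ large and then $\delta>0$ small so that $\operatorname{vol}W\ge1-\eta$. Fix $\kappa\in(0,1]$ with $(1+\kappa)^{dn}\le1+\eta$.

*Step 2: interpolation.* We construct a Borel map $E^n\ni v\mapsto z_v\in X$ such that $z_v(t_i)=v_i$ for all $i$ and

$$\|z_v-x\|\le1\qquad\text{whenever }x\in K\text{ and }v\in(x(t_i))_i+W.\tag{3.2}$$

Fix a dense sequence in $K$. Let $b_v$ be its first member $b$ that satisfies $|b(t)-\bar v_l|\le1/2$ for all infinite $U_l$ and all $t\in U_l$. If there is none, put $b_v:=0$.

For $x$ and $v$ as in (3.2) we have $|x(t)-\bar v_l|\le3/8$ on each infinite $U_l$. So such a member exists, and $|b_v(t)-x(t)|\le7/8$ at every $t\in T$ that is not a node.

Choose continuous functions $\phi_i:T\to[0,1]$ with $\phi_i(t_i)=1$ and with disjoint supports in $T'$. Take the supports so small that $|x(t)-x(t_i)|\le\delta$ for $t\in\operatorname{supp}\phi_i$ and $x\in K$. Define

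$$z_v:=\Bigl(1-\sum_i\phi_i\Bigr)b_v+\sum_i\phi_iv_i .$$

At a node, $z_v-x$ has norm at most $1-\delta$. At any other point it is a convex combination of vectors of norm at most one. This proves (3.2).

*Step 3: the measure.* Fix a unit vector $e\in E$ and define

$$\Lambda_r:=\{u\in E:|u+e|<r,\ |u-e|<r\},\qquad\theta(r):=\operatorname{vol}\Lambda_{\min\{r,2\}},\qquad C:=(R+2)^{d(n+1)}.$$

The set $\Lambda_r$ is open, lies in the ball of radius $r$ around zero, and is nonempty exactly for $r>1$. Spheres are null sets, so $\theta$ is continuous.

Let $\sigma>0$ and $L\in\mathbb N$, and let $s_*\in T$ be an accumulation point of $T'$. Choose points $s_1,\dots,s_L\in T'$ and continuous functions $\psi_j:T\to[0,1]$ with $\psi_j(s_j)=1$. Their supports shall be disjoint, lie in $T'$, contain no node, and be so close to $s_*$ that $|x(t)-x(s_*)|\le\sigma$ on them for all $x\in K$. For $v\in E^n$, $u\in E$ and $\xi\in\{-1,1\}^L$ put

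$$y(v,u,\xi):=\Bigl(1-\sum_j\psi_j\Bigr)z_v+\sum_j\psi_j\,(u+\xi_je).$$

This function lies in $X$. It takes the value $v_i$ at $t_i$ and the value $u+\xi_je$ at $s_j$. Equip $\{(v,u):|v_i|\le R+2,\ |u|\le R+2\}$ with Lebesgue measure and the signs with the uniform distribution. Let $\nu$ be the image of the product measure under $y$. Then $\nu(X)=C$.

*Step 4: lower bound.* Let $x\in K$ and $1<r\le1+\kappa$. Suppose $v\in(x(t_i))_i+W$ and $u\in x(s_*)+\Lambda_{r-\sigma}$. Then for every $\xi$, each value of $y(v,u,\xi)-x$ is a convex combination of vectors of norm less than $r$. Hence

$$\nu(B_r(x))\ge(1-\eta)\operatorname{vol}\Lambda_{r-\sigma}.$$

By uniform continuity of $\theta$, this gives (2.3) if $\sigma$ is small enough. For $r\le1$, (2.3) is trivial.

*Step 5: upper bound.* Let $x\in X$ and $r\le1+\kappa$. If $y(v,u,\xi)\in B_r(x)$, then $|v_i-x(t_i)|<r$ for all $i$ and $|u+\xi_je-x(s_j)|<r$ for all $j$. The first conditions confine $v$ to a set of volume $r^{dn}\le1+\eta$.

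Let $k(u)$ be the number of indices $j$ with $u\notin x(s_j)+\Lambda_r$. For each such index at most one sign is allowed. So the second conditions hold with probability at most $2^{-k(u)}$. Convexity of $k\mapsto2^{-k}$ on $[0,L]$ gives

$$2^{-k(u)}\le1-\frac{k(u)}L+2^{-L}=\frac1L\sum_{j=1}^L\chi_{x(s_j)+\Lambda_r}(u)+2^{-L}.$$

Integration over $u$ yields

$$\nu(B_r(x))\le(1+\eta)\bigl(\theta(r)+2^{-L}(R+2)^d\bigr).$$

This is (2.2) if $L$ is large enough. The quantities $\kappa$, $C$ and $\theta$ do not depend on $\sigma$ and $L$. □

### 3.2 Renormed Banach spaces

Now let $(X,\|\cdot\|)$ be any infinite-dimensional separable Banach space, and let $0<\varepsilon\le1/4$. We will cut countably many small flat faces into a slightly enlarged unit ball. Two classical results are needed.

- *Dvoretzky's theorem* [7]. Every infinite-dimensional normed space contains, for each $n$, an $n$-dimensional subspace with a Euclidean norm $|\cdot|$ such that $|\cdot|\le\|\cdot\|\le2|\cdot|$.
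- *The Krein–Krasnosel'skii–Milman lemma* [10, Chapter IV, Lemma 2.3]. If $G$ and $H$ are finite-dimensional subspaces of a Banach space and $\dim H>\dim G$, then $H$ contains a unit vector at distance one from $G$.

Fix a dense sequence $(x_i)$ in $X$ and functionals $\ell_i$ of norm one with $\|x\|=\sup_i|\ell_i(x)|$ for all $x$. Put

$$N_n:=\bigcap_{i\le n}\ker\ell_i,\qquad q_n(x):=\operatorname{dist}(x,N_n).$$

Since $\max_{i\le n}|\ell_i|\le q_n\le\|\cdot\|$, the seminorms $q_n$ increase to the norm. By Dini's theorem they do so uniformly on compact sets. Split $\mathbb N$ into consecutive blocks $I_1,I_2,\dots$, where $I_k$ has $k$ elements.

The next lemma refines Day's construction of biorthogonal systems [6] by the estimate (iii).

**Lemma 3.2.** *There are $e_j\in X$ and $e_j^*\in X^*$, $j\in\mathbb N$, with the following properties.*

*(i) $e_i^*(e_j)=\delta_{ij}$, $\|e_j^*\|=1$ and $\|e_j\|\le1+\varepsilon/4$.*

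*(ii) For $j\in I_k$ we have $e_j\in N_k$ and $e_j^*(x_1)=\dots=e_j^*(x_k)=0$. In particular, $e_j^*\to0$ uniformly on compact sets.*

*(iii) $\sum_{j\in I_k}e_j^*(x)^2\le4\|x\|^2$ for all $x\in X$ and all $k$.*

*Proof.* Suppose the blocks before $I_k$ have been treated. Let $G_0$ be the span of $\ell_1,\dots,\ell_k$ and of all earlier $e_i^*$. The annihilator of $x_1,\dots,x_k$ and of all earlier $e_i$ is infinite-dimensional. Choose in it a subspace $H_0$ of dimension $\dim G_0+3k$ as in Dvoretzky's theorem.

Now treat the indices $j\in I_k$ in turn. Let $G$ be spanned by $G_0$ and the $e_i^*$ with $i\in I_k$, $i<j$. Let $H$ consist of the elements of $H_0$ that are orthogonal to these $e_i^*$ and vanish at the corresponding $e_i$. Then $\dim H>\dim G$. So there is a unit vector $e_j^*\in H$ at distance one from $G$.

This distance equals the norm of the restriction of $e_j^*$ to the common kernel of $G$. That kernel therefore contains some $e_j$ with $e_j^*(e_j)=1$ and $\|e_j\|\le1+\varepsilon/4$. This gives (i) and (ii).

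By orthogonality, $\|\sum_{j\in I_k}a_je_j^*\|\le2(\sum_ja_j^2)^{1/2}$. Taking $a_j=e_j^*(x)$ gives (iii). □

Choose a sequence $n(k)\le k$ that takes every value in $\mathbb N$ infinitely often. With $w:=\varepsilon/8$ define

$$\|x\|_\varepsilon:=\max\Bigl\{(1-\varepsilon)\|x\|,\ \ \sup_j|e_j^*(x)|,\ \ \sup_k\max_{j\in I_k}\bigl((1-\varepsilon w)|e_j^*(x)|+\varepsilon q_{n(k)}(x)\bigr)\Bigr\}.\tag{3.3}$$

**Theorem 3.3** (renorming). *The norm (3.3) satisfies $(1-\varepsilon)\|x\|\le\|x\|_\varepsilon\le(1+\varepsilon)\|x\|$, and $(X,\|\cdot\|_\varepsilon)$ satisfies Assumption 2.4.*

*Proof.* The inequalities are immediate from (3.3). Below, $B_r(x)$ refers to the new norm and $\|\cdot\|$ is still the old one. Let $K$ and $\eta$ be given.

*Step 1: a finite-dimensional quotient.* Choose $n$ such that $\|h\|\le q_n(h)+w$ for all $h\in K-K$. Let $Q:X\to V:=X/N_n$ be the quotient map, so that $\|Qx\|_V=q_n(x)$. Normalize Lebesgue measure on $V$ so that balls of radius $w$ have volume one. Put

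$$A:=\{v\in V:\operatorname{dist}(v,QK)\le w\},\qquad C:=\operatorname{vol}A,\qquad\theta(r):=\min\{(r-1)_+,1\}.$$

Choose $\kappa\in(0,1]$ with

$$\Bigl(1+\frac{3\kappa}{\varepsilon w}\Bigr)^{\dim V}\le1+\eta.\tag{3.4}$$

Every point of $A$ has a preimage under $Q$ at distance less than $2w$ from $K$. An affine right inverse of $Q$ through this preimage has the same property on a neighbourhood of the point. Finitely many such neighbourhoods cover the compact set $A$. So there is a Borel map $A\ni v\mapsto z_v\in X$ with relatively compact range, $Qz_v=v$ and $\operatorname{dist}(z_v,K)<2w$. It satisfies

$$\|z_v-x\|\le6w\qquad\text{whenever }x\in K\text{ and }\|v-Qx\|_V\le w.\tag{3.5}$$

Indeed, take $x'\in K$ with $\|z_v-x'\|<2w$. Then $q_n(x'-x)\le3w$, and hence $\|x'-x\|\le4w$.

*Step 2: the measure.* Let $0<\sigma\le\kappa$. Take $k$ with $n(k)=n$ so large that $|e_j^*|\le\sigma$ on $K\cup\{z_v:v\in A\}$ for all $j\in I_k$. Equip $A\times[1,1+\kappa]$ with Lebesgue measure and $I_k$ with the uniform distribution. Let $\nu$ be the image of the product measure under

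$$(v,s,j)\mapsto z_v+se_j .$$

Then $\nu(X)\le C$. Note that $Qe_j=0$ for $j\in I_k$, because $n\le k$.

*Step 3: lower bound.* Let $x\in K$ and $r\le1+\kappa$. Suppose $\|v-Qx\|_V\le w$, $1\le s<r-2\sigma$ and $j\in I_k$. We estimate the terms of (3.3) at $y:=se_j+z_v-x$.

By (3.5), $\|y\|\le s(1+\varepsilon/4)+6w\le(1+\varepsilon)s$. So the first term is at most $s$.

For the index $j$ we have $|e_j^*(y)|\le s+2\sigma$, and

$$(1-\varepsilon w)|e_j^*(y)|+\varepsilon q_n(y)\le(1-\varepsilon w)(s+2\sigma)+\varepsilon w\le s+2\sigma .$$

For an index $i\ne j$ we have $|e_i^*(y)|\le6w$. Both terms belonging to $i$ are therefore at most $6w+\varepsilon(1+\varepsilon)s\le s$.

Thus $\|y\|_\varepsilon\le s+2\sigma<r$, and we obtain

$$\nu(B_r(x))\ge\theta(r)-2\sigma .$$

*Step 4: upper bound.* Let $x\in X$ and $r\le1+\kappa$. We may assume $\|x\|\le R:=\max_{x'\in K}\|x'\|+7$, since otherwise $\nu(B_r(x))=0$. By Lemma 3.2(iii), at most $4R^2/\sigma^2$ indices $j\in I_k$ satisfy $|e_j^*(x)|>\sigma$. They contribute at most $4CR^2/(\sigma^2k)$ to $\nu(B_r(x))$.

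For every other $j\in I_k$ we have $e_j^*(se_j+z_v-x)\ge s-2\sigma$. So $z_v+se_j\in B_r(x)$ implies

$$s<r+2\sigma\qquad\text{and}\qquad(1-\varepsilon w)(1-2\sigma)+\varepsilon\|v-Qx\|_V<1+\kappa .$$

The second inequality gives $\|v-Qx\|_V<w+3\kappa/\varepsilon$. With (3.4) we conclude that

$$\nu(B_r(x))\le(1+\eta)\bigl(\theta(r)+2\sigma\bigr)+\frac{4CR^2}{\sigma^2k}.$$

Given $\tau$, choose first $\sigma$ small and then $k$ large. This proves (2.2) and (2.3). □

### 3.3 Norms for which the characterization fails

We now show that the faces in (3.3) serve a purpose. The obstruction comes from the following lemma.

**Lemma 3.4.** *Suppose that a probability measure $\mu$ has a small-ball density $p$ that is positive on a nonempty compact, convex, symmetric set $K$. Then there are $t,\gamma>0$ with the following property. For every $s>0$ there is $\lambda_0$ such that, for all $\lambda\ge\lambda_0$, all $L\in\mathbb N$ and all $h_1,\dots,h_L\in tK$ of norm at most $s/2$,*

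$$\sup_{\|y\|\le s}\ \frac1L\sum_{j=1}^Le^{-\lambda(\|y-h_j\|-\|y\|)}\ge\gamma.\tag{3.6}$$

*Proof.* Consider the continuous functions

$$U_\lambda(x):=\int_Xe^{-\lambda\|y-x\|}\,\mu(\mathrm dy)=\lambda\int_0^\infty e^{-\lambda r}\mu(B_r(x))\,\mathrm dr.$$

If $p(x)>0$, then $U_\lambda(x)\ge e^{-\lambda r}\mu(B_r(x))>0$ for every $r>0$. So $U_\lambda(x)$ decays more slowly than any exponential in $\lambda$. Radii bounded away from zero are therefore negligible in the last integral, and $U_\lambda(x)/U_\lambda(0)\to p(x)/p(0)$ for $x\in K$.

The closed sets $\{x\in K:U_\lambda(x)\ge U_\lambda(0)/N\text{ for all }\lambda\ge N\}$, $N\in\mathbb N$, cover $K$. By Baire's theorem one of them contains a relative neighbourhood of some $x_1\in K$. For small $t>0$ it then contains $x_0+tK$, where $x_0:=(1-t)x_1$. Since $U_\lambda(x_0)/U_\lambda(0)$ converges, there is $\gamma>0$ such that

$$U_\lambda(x_0+h)\ge2\gamma U_\lambda(x_0)\qquad\text{for all }h\in tK\text{ and all large }\lambda.$$

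Suppose that (3.6) fails. Splitting the integrals at $\|y-x_0\|=s$ gives

$$2\gamma U_\lambda(x_0)\le\frac1L\sum_jU_\lambda(x_0+h_j)\le\gamma U_\lambda(x_0)+e^{-\lambda s/2}.$$

This is impossible once $\lambda$ exceeds a bound that does not depend on the $h_j$. □

**Theorem 3.5** (non-existence). *Let the infinite-dimensional separable space $X$ be uniformly convex, or an $L^1$-space with its usual norm. Then there is a convex $\Omega$ with compact sublevel sets that has neither a weak nor a strong prior.*

*Proof.* We first show that for each $a\in(0,1/2]$ there are $c(a)\in(0,1]$ and $N(a)<\infty$ with the following property. For every $L$ there are unit vectors $u_1,\dots,u_L$ such that

$$\#\{j:\|y-au_j\|\le\|y\|+c(a)\}\le N(a)\qquad\text{whenever }\|y\|\le1.\tag{3.7}$$

In an $L^1$-space take $u_j$ with disjoint supports $A_j$. Then $\|y-au_j\|\ge\|y\|+a-2\|y\chi_{A_j}\|$. So for $c(a):=a/2$ the count in (3.7) is at most $4\|y\|/a$.

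In a uniformly convex space with modulus of convexity $\delta_X$, put $c:=c(a):=\frac a4\delta_X(a/2)$. By Dvoretzky's theorem there are unit vectors with $\sum_jy^*(u_j)^2\le4$ for every unit functional $y^*$. Choose a unit functional with $y^*(y)=\|y\|$.

Suppose $\|y-au_j\|\le\varrho:=\|y\|+c$. Then $a/2\le\varrho\le2$, and

$$\|y\|-\tfrac a2y^*(u_j)\le\|y-\tfrac a2u_j\|\le\varrho\bigl(1-\delta_X(a/\varrho)\bigr)\le\varrho-2c=\|y\|-c.$$

Hence $y^*(u_j)\ge2c/a$, which can happen for at most $a^2/c^2$ indices. This proves (3.7).

Now put $a_k:=4^{-k}$ and $\lambda_k:=k/c(a_k)$, and choose $L_k\ge kN(a_k)e^{\lambda_k}$. Let $u_{k,1},\dots,u_{k,L_k}$ be the corresponding vectors. Let $K$ be the closed absolutely convex hull of all $2^{-k}u_{k,j}$. It is compact, since these vectors form a null sequence. Let $\Omega$ be the Minkowski functional of $K$.

If $\Omega$ had a prior, Lemma 3.4 would apply by Proposition 2.3. Take $s=1$, $\lambda=\lambda_k$ and $h_j=a_ku_{k,j}$. These vectors lie in $tK$ for large $k$. By (3.7), the left-hand side of (3.6) is at most $e^{-k}+1/k$. This contradicts (3.6) for large $k$. □

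In $L^1$ the obstruction already affects total variation.

**Proposition 3.6.** *Let $X=L^1((0,1)^d)$, $d\ge1$, with its usual norm. No probability measure on $X$ has a small-ball density that is positive on all functions of bounded variation.*

*Proof.* Otherwise Lemma 3.4 applies to $K:=\{x:\|x\|_{L^1}+\mathrm{TV}(x)\le1\}$. Cut the cube into $L$ parallel slabs $A_j$ of equal width. The functions $h_j:=\frac t3\chi_{A_j}$ lie in $tK$ and have norm $a:=t/(3L)$. Put $\lambda:=b/a$ with $b>0$.

Let $\|y\|\le s$. As in the previous proof, at most $4s/a$ indices satisfy $\|y-h_j\|\le\|y\|+a/2$. So the left-hand side of (3.6) is at most $e^{-b/2}+12se^b/t$. Choose $b$ and then $s$ so that this is less than $\gamma$. For large $L$ we have $a\le s/2$ and $\lambda\ge\lambda_0$, which contradicts (3.6). □

### 3.4 Tikhonov functionals

We return to (1.1), where $S$ takes values in $[0,\infty]$.

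**Corollary 3.7.** *Let $X$ be a space (3.1), or an infinite-dimensional separable Banach space with the norm (3.3). Let $D(F)$ be closed, let $\Omega$ have compact sublevel sets and be finite somewhere on $D(F)$, and let $\alpha>0$. Then there is a probability measure $\mu$ on $X$, depending only on $\alpha\Omega$ and $D(F)$, with the following property.*

*Suppose that $x\mapsto S(F(x),z)$ is continuous on $D(F)$ and that $T_\alpha^z\not\equiv\infty$. Let $\Phi:X\to[0,\infty]$ be any continuous extension of this function. Then the strong modes of $\mu^\Phi$, the weak modes of $\mu^\Phi$ and the minimizers of $T_\alpha^z$ form the same nonempty set.*

*Proof.* Apply Theorem 2.8(ii) and Proposition 2.3 to the functional that equals $\alpha\Omega$ on $D(F)$ and $\infty$ elsewhere. □

Continuous extensions exist by Tietze's theorem.

**Example 3.8** (Poisson data). In the semi-discrete model of [8, Section 3.1], the counts $z_1,\dots,z_n$ are independent Poisson variables. Their means $\lambda_i(x)\ge0$ are the integrals of $F(x)$ over the pixels. Assume that the $\lambda_i$ are continuous on $D(F)$, and extend them to nonnegative continuous functions on $X$. Up to a factor independent of $x$, the probability of $z$ given $x$ is $e^{-\Phi(x)}$, where

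$$\Phi(x)=\sum_{i=1}^n\Bigl(z_i\ln\frac{z_i}{\lambda_i(x)}+\lambda_i(x)-z_i\Bigr).$$

With the usual conventions at zero, $\Phi$ is continuous with values in $[0,\infty]$. If $x$ has the law $\mu$ from Corollary 3.7 and $T_\alpha^z\not\equiv\infty$, then $\mu^\Phi$ is the conditional law of $x$ given $z$. So the minimizers of [8, (3.3)] are exactly the strong MAP estimators. The operator may be nonlinear and $\Omega$ may be non-convex.

**Example 3.9** (total variation). The functional $\Omega(x)=\|x\|_{L^1}+\mathrm{TV}(x)$ has compact sublevel sets in $L^q((0,1)^d)$ for $1\le q<d/(d-1)$. It therefore has a strong prior for a norm arbitrarily close to the $L^q$ norm, with no added quadratic term. By Proposition 3.6 it has none for the $L^1$ norm itself.

**Example 3.10** (no change of norm). On $C([0,1]^d)$ with the maximum norm, Corollary 3.7 applies to all positive powers of Hölder and Lipschitz norms. It also applies to the functional that is zero on a nonempty compact set and infinite elsewhere. Minimization of a misfit under a compact constraint is thus MAP estimation with ordinary strong modes, even when the constraint is active.

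**Example 3.11** (weakly compact sublevel sets). Let $X_0$ be an infinite-dimensional Banach space, and let $\Omega$ be proper with weakly sequentially compact sublevel sets. Let $F=A:X_0\to Y$ be an injective compact linear operator into a Banach space, and let $S(\cdot,z)$ be norm continuous on $Y$. Let $X$ be the completion of $X_0$ in the norm $\|Ax\|_Y$, and extend $\Omega$ by $\infty$.

Then $X$ is separable, the sublevel sets are compact in $X$, and the misfit is continuous on $X$. So Corollary 3.7 applies for a norm arbitrarily close to $\|Ax\|_Y$. Passing to a weaker norm is unavoidable if $D(\Omega)=X_0$, because $X_0$ is not $\sigma$-compact in its own norm.

## 4 Conclusions and open questions

In the spaces of Subsections 3.1 and 3.2, compactness of the sublevel sets is necessary and sufficient for a proper lower semi-continuous functional, bounded below, to have a strong prior. For continuous misfits this makes the Bayesian derivation in [8] exact.

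The results also limit what such a derivation can show. By Remark 2.9, priors for the same functional can have entirely different typical samples. By Theorems 3.3 and 3.5, the existence of a prior can depend on arbitrarily small changes of the norm.

Several questions remain open. Assumption 2.4 is sufficient, but we have no geometric description of all norms for which Theorem 2.8 holds. Our priors are mixtures over infinitely many scales and are not designed for sampling. We do not know which convex functionals on $C(T)$ have a log-concave prior.

Finally, [8] allows fitting functionals that are only lower semi-continuous, whereas we need continuity of the misfit. Constraints known in advance can be placed in $D(F)$, although our priors need not be concentrated on this set. Discontinuities that depend on the data are not covered.
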